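# Translating the Target in MAPE Regression: Arbitrary Paths, Order $n^{d+1}$ Optimal Models and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to keep the Mean Absolute Percentage Error (MAPE) away from its singularity is to add a constant offset to the target. In the simulations of de Myttenaere, Golden, Le Grand and Rossi, the MAPE model lies below the Mean Absolute Error (MAE) model and approaches it as the offset grows. We determine how far this picture holds in general. The optimal risk is stable, but the slope of a linear MAPE model can follow any continuous function of the offset, up to an arbitrarily small error. With $n$ observations in fixed dimension $d$, the largest number of distinct optimal models is of order exactly $n^{d+1}$. Deciding whether some offset makes a coefficient nonzero is NP-hard. With a Gaussian kernel on the real line, the MAPE prediction can cross the MAE prediction $2^{\Omega(n)}$ times.

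**Keywords:** Mean Absolute Percentage Error; Translation; Solution Path; Lower Bounds; Kernel Regression.

## 1. Introduction

When a constant is added to the target, least squares and median regression models shift by the same constant. Models fitted under the MAPE do not, because percentage errors depend on the origin of the scale [2]. The origin is often a matter of choice: temperatures have several, and a constant is commonly added to data that contain zeros.

The analysis of MAPE regression in [1] gives a further reason to translate, as its consistency theorem needs a target bounded away from zero. The simulations of [1] vary exactly this offset. They report that the shape of the MAPE model changes with it, that this model stays closer to zero than the MAE model, and that the two appear to merge for large offsets. It is natural to ask whether these observations can be turned into guarantees.

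For a constant model they can, since the MAPE optimum is a reweighted median [3]. We know of no corresponding analysis with covariates, although a related dependence on units is documented for logarithmic transformations [4]. Long solution paths are known for other parameters. The exponential examples for support vector machines [5] and the Lasso [6] use a dimension that grows with the sample size. The zonotope sections of Rörig, Witte and Ziegler [7] amount to parametric least absolute deviation problems with $p$ unknowns and order $n^p$ solutions. In their construction all coefficients and weights are chosen freely. Here the weights are dictated by the targets and lie within a factor two of each other, and every observation has the same coefficient on the intercept.

Section 2 fixes notations and Section 3 gives the guarantees that do hold. Section 4 shows that the slope of a linear model can follow an arbitrary path. Section 5 gives matching bounds on the number of optimal models, and Section 6 proves the hardness result. Finally, Section 7 treats the estimator simulated in [1], with a Gaussian kernel and one input variable.

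## 2. Setting and notations

A data set is a list of $n$ points $(x_i,y_i)\in\mathbb R^d\times[0,1]$, with repetitions allowed. Offsets range over $A=[1,\infty]$, which is a compact interval through $a\mapsto1/a$. The translated targets are at least $1$, so the lower bound hypothesis of [1] always holds. Let
$$
\omega_a(y)=\frac1{1+y/a}\in[\tfrac12,1],\qquad F_a(g)=\sum_{i=1}^n\omega_a(y_i)\,|g(x_i)-y_i| .
$$
For finite $a$, $F_a(g)/(na)$ is the empirical MAPE of the model $a+g$ on the targets $y_i+a$. The empirical MAE of $g$ is $F_\infty(g)/n$.

A **fit at offset $a$** is a minimizer of $F_a$. It is the MAPE model brought back to the original scale, or an MAE model if $a=\infty$. Unless stated otherwise, the minimum is over the affine models $g(x)=b+\langle w,x\rangle$. We write $\tilde x=(1,x)$, and $e_1,\dots,e_d$ is the canonical basis of $\mathbb R^d$.

When the $\tilde x_i$ span $\mathbb R^{d+1}$, $F_a$ is coercive and the fits form a nonempty polytope. We use two standard facts about it.

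* **(F1)** Along a segment of fits, every term $|g(x_i)-y_i|$ is affine. Indeed these terms are convex and a positive combination of them is constant.
* **(F2)** The models of a $j$-dimensional face interpolate $d+1-j$ common points with linearly independent $\tilde x_i$. Indeed, take $g$ in the relative interior of the face. Near $g$, $F_a$ is affine, hence constant, on the space of models that interpolate the points interpolated by $g$. This space thus has dimension at most $j$, and it contains the face by (F1).

## 3. What translation preserves

The next proposition gives the valid part of the observations of [1]. Its second item is the usual likelihood ratio comparison.

**Proposition 1.**
1. *In any class of models, the MAE of a fit at offset $a$ is at most $1+1/a$ times the optimal MAE.*
2. *In the class of constants, if $m$ and $m'$ are fits at offsets $a<a'$, then $m\le m'$.*

*Proof.* The first item follows from $F_a\le F_\infty\le(1+1/a)F_a$.

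For the second, suppose $m'<t<m$, where $t$ is not a target. Convexity gives $F_a'(t)\le0\le F_{a'}'(t)$. But $\rho=\omega_{a'}/\omega_a$ is strictly increasing, so
$$
F_{a'}'(t)=\sum_i\operatorname{sign}(t-y_i)\rho(y_i)\omega_a(y_i)<\rho(t)F_a'(t)\le0 ,
$$
a contradiction. ∎

With covariates, the downward bias of the MAPE survives as a counting identity, analogous to the residual count for regression quantiles [9]. Let $S_a(g)=F_a(g)/a$ be the sum of the relative errors.

**Proposition 2.** *Let $g$ be a fit at a finite offset $a$. Let $n_+$, $n_-$ and $n_0$ count the points above, below and on the graph of $g$. Then*
$$
|S_a(g)-(n_+-n_-)|\le n_0 .
$$

*Proof.* Put $u_i=(a+g(x_i))/(a+y_i)$. As $t(a+g)-a$ is an affine model, $t\mapsto\sum_i|tu_i-1|$ is minimal at $t=1$. Its one-sided derivatives there are
$$
\sum_{u_i\ne1}u_i\operatorname{sign}(u_i-1)\pm n_0=S_a(g)-(n_+-n_-)\pm n_0 ,
$$
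and they must enclose $0$. ∎

## 4. Existence of arbitrary paths

All our examples rely on the richness of the weights, seen as functions of the offset.

**Lemma 1.**
1. *For distinct $y_1,\dots,y_p\in(0,1]$ and distinct $a_1,\dots,a_p\in A$, the matrix $(\omega_{a_r}(y_j))$ is invertible.*
2. *If $U\subset(0,1]$ is an interval of positive length, the functions $a\mapsto\omega_a(y)$, $y\in U$, span a dense subspace of $C(A)$.*

*Proof.* Put $s=1/a$. The fraction $\sum_j\xi_j/(1+y_js)$ has a numerator of degree less than $p$. If it has $p$ zeros, it vanishes identically. Then $\xi=0$, because the points $-1/y_j$ are distinct.

Now let $\mu$ be a signed measure on $[0,1]$ with $\int(1+ys)^{-1}d\mu(s)=0$ for $y\in U$. The integral is analytic in $y>-1$, so its Taylor coefficients at $0$ vanish. Up to sign they are the moments of $\mu$, so $\mu=0$. The Hahn–Banach theorem gives the second item. ∎

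**Theorem 1.** *Let $\psi:A\to(-\frac12,\frac12)^d$ be continuous and let $\epsilon>0$. There is a random pair $(X,Y)$ in $\{0,\pm e_1,\dots,\pm e_d\}\times[0,1]$ such that, for all $a\in A$, every affine minimizer of $\mathbb E\,\omega_a(Y)|g(X)-Y|$ satisfies*
$$
b=\tfrac12,\qquad\|w-\psi(a)\|_\infty<\epsilon .
$$
*Almost surely, for $n$ large enough, the same holds at all offsets for the fits on $n$ independent copies of $(X,Y)$.*

*Proof.* Decreasing $\epsilon$ if necessary, fix $c<\frac12$ with $\|\psi(a)\|_\infty+\epsilon<c$ for all $a$. Let
$$
h_a(t)=\int_0^1\omega_a(y)\,|\tfrac12+t-y|\,dy .
$$
For $|t|\le c$ we have $h_a''(t)=2\omega_a(\frac12+t)\ge1$. By Lemma 1, for each $k$ there is a finite sum $\theta_k(a)=\sum_j\xi_{kj}\omega_a(y_{kj})$, with $y_{kj}\in(\frac12+c,1]$, such that
$$
|\theta_k(a)-h_a'(\psi_k(a))|\le\epsilon/2\quad\text{for all }a\in A .
$$
Put Lebesgue measure on each $\{e_k\}\times[0,1]$, and a mass $|\xi_{kj}|$ at each point $(\operatorname{sign}(\xi_{kj})e_k,y_{kj})$. Let $M$ be the total mass so far. Add a mass $2M$ at $(0,\frac12)$ and divide by $3M$.

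As $2M\omega_a(\frac12)>M$, replacing any other intercept by $\frac12$ strictly decreases the risk. For $b=\frac12$, the risk is a sum of convex functions of the separate coordinates $w_k$. The $k$-th has derivative $(h_a'(t)-\theta_k(a))/(3M)$ on $[-c,c]$. This is at most $-\epsilon/(6M)$ at $\psi_k(a)-\epsilon$ and at least $\epsilon/(6M)$ at $\psi_k(a)+\epsilon$, which proves the first claim.

On a large sample, more than $3/5$ of the points equal $(0,\frac12)$, which again forces $b=\frac12$. For each value of $X$, the one-sided empirical derivatives average functions of $Y$ that are bounded and have bounded variation, uniformly in $(a,t)$. By the Glivenko–Cantelli theorem they converge uniformly, so the same signs eventually hold. ∎

Thus monotonicity is lost already in simple linear regression with three input values. For instance, the MAPE prediction at $x=1$ can exceed $0.99$ for every offset up to $10^6$ while the MAE prediction is below $0.01$.

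## 5. Effects of the offset on the number of optimal models

Theorem 1 may need many observations. We now ask how much can happen with a given number of them.

### 5.1. Median circuits

**Definition 1.** A *median circuit* specifies, for each $k=2,\dots,d$, an odd number of affine functions $\ell_{kj}$ of $(w_1,\dots,w_{k-1})$. It also specifies a finite nonempty set $C\subset[-1,1]$ of *marks*. Its size $q$ is the total number of functions and marks. Its curve $\Gamma:\mathbb R\to\mathbb R^d$ is defined by
$$
\Gamma_1(t)=t,\qquad\Gamma_k(t)=\operatorname{med}_j\,\ell_{kj}(\Gamma_1(t),\dots,\Gamma_{k-1}(t)).
$$
A value $t\in(-1,1)$ is *marked* if $\Gamma_d(t)\in C$ and $\Gamma_d$ is not constant in any neighborhood of $t$.

The next result forces the fits to follow this curve. Its geometrically decreasing scales and its marks are adapted from [7], as are the nested zigzags of Section 5.3.

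**Proposition 3.** *Consider a median circuit of size $q$, offsets $a_1<\dots<a_p$ in $A$ with $p\ge2$, and integers $M\ge0$ and $n>2(q+p+M)$. There is a data set of size $n$, containing $M$ copies of $(0,1)$ and whose $\tilde x_i$ span $\mathbb R^{d+1}$, such that:*
1. *every fit, at every offset, has $b=0$ and $w=\Gamma(w_1)$;*
2. *every fit at $a_r$ has $(-1)^rw_1\ge1$;*
3. *for each $r<p$ and each marked $t$, $(b,w)=(0,\Gamma(t))$ is the unique fit at some offset in $(a_r,a_{r+1})$.*

*Proof.* Take distinct rationals $y_1,\dots,y_p\in[\frac12,1]$. By Lemma 1 and a rescaling, there are $\xi_j\in[-\frac14,\frac14]$ and $\kappa\in(0,1]$ with
$$
\sum_j\xi_j\omega_{a_r}(y_j)=(-1)^r\kappa\qquad(1\le r\le p).
$$
Let $K\ge1$ bound the absolute values of all coefficients of the $\ell_{kj}$, including the constant ones. Put $\eta=\kappa/(4qK)$. The data set consists of:

* the $p$ points $(\xi_je_1,y_j)$;
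* one point $(x,y)$ for each function $\eta^k(w_k-\ell_{kj}(w))$ and each function $\eta^{d+1}(w_d-c)$ with $c\in C$, obtained by writing that function as $\pm(\langle w,x\rangle-y)$ with $y\ge0$;
* $M$ copies of $(0,1)$;
* $n-q-p-M$ copies of $(0,0)$.

The points of the second group have $y\le\eta K$, so their weights lie in $[1-\eta K,1]$. The $\tilde x_i$ span $\mathbb R^{d+1}$, since $0$ is an input and each $k$ is the last nonzero coordinate of some input.

The copies of $(0,0)$ have weight $1$ and form a strict majority, so every fit has $b=0$. Suppose that for some $k\ge2$ the coordinate $w_k$ differs from the median of the $\ell_{kj}(w)$. Moving it toward that median decreases the terms of level $k$ at a rate at least $\eta^k(1-q\eta K)\ge\frac34\eta^k$. The only other terms involving $w_k$ come from higher levels or from marks. They change at a rate at most $qK\eta^{k+1}\le\frac14\eta^k$. This proves item 1.

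At offset $a_r$, the first group contributes a convex function of $w_1$ with slope $-(-1)^r\kappa$ on $(-2,2)$. The sum of all other terms is Lipschitz in $w_1$ with constant $qK\eta^2<\kappa$. This proves item 2.

Let $t$ be marked. Let $I_-$ (resp. $I_+$) be the set of offsets in $[a_r,a_{r+1}]$ that have a fit with $w_1<t$ (resp. $w_1>t$). Such a fit can be taken to be a vertex. By (F2), there are only finitely many possible vertices, and each is a fit on a closed set of offsets. Hence $I_-$ and $I_+$ are closed. By item 2, one contains $a_r$ and the other contains $a_{r+1}$.

Suppose that they meet. Then $(0,\Gamma(t))$ is interior to a segment of fits, which is a piece of the curve by item 1. With $c=\Gamma_d(t)\in C$, the function $|w_d-c|$ is affine on this segment by (F1). It is nonnegative and vanishes at an interior point, so it vanishes throughout. This contradicts the fact that $t$ is marked.

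By connectedness, some offset in $(a_r,a_{r+1})$ therefore belongs to neither set. All its fits have $w_1=t$, and item 1 concludes. ∎

### 5.2. Signs of the coefficients

**Proposition 4.** *For all $d\ge1$ and $a_1<a_2$ in $A$, there is a data set of size $6d+3$ with the following property. Every $\sigma\in\{-1,1\}^d$ is the sign vector of $w$ for the unique fit at some offset in $(a_1,a_2)$.*

*Proof.* Use $w_{k+1}=\operatorname{med}(1+2w_k,1-2w_k,-1)$, which equals $1-2|w_k|$ on $[-1,1]$, and $C=\{\pm\frac12\}$. Apply Proposition 3 with $q=3d-1$, $p=2$ and $M=0$. Given $\sigma$, define $w_d=\sigma_d/2$ and $w_k=\sigma_k(1-w_{k+1})/2$ for $k<d$. Then $w=\Gamma(w_1)$, the value $w_1$ is marked, and $w$ has signs $\sigma$. ∎

On such data, the direction of every estimated effect can be chosen through the offset alone.

### 5.3. Matching upper and lower bounds

Let $N(n,d)$ be the largest number of models that are the unique fit at some offset, over all data sets of size $n$ in $\mathbb R^d\times[0,1]$.

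**Theorem 2.** *For $d\ge1$ and $n\ge172(d+1)$,*
$$
\left(\frac n{172(d+1)}\right)^{d+1}\le N(n,d)\le\binom n{d+1}\le\left(\frac{en}{d+1}\right)^{d+1}.
$$
*The lower bound uses only offsets in $[1,2]$.*

Proposition 3 freezes the intercept, so on its own it gives only the exponent $d$. To gain the last factor, we run through the same curve many times and then perturb the data. Proposition 2 shows that different passes cannot share a model.

*Proof.* By (F2), a unique fit is determined by $d+1$ of the data points. This gives the upper bound.

*Construction.* Let $m=2\lfloor n/(172(d+1))\rfloor$, so that $m\ge n/(172(d+1))$. Let $T(u)$ be the median of the $m+3$ numbers
$$
1,\qquad\pm(mu-2j)\quad(0\le j\le m/2).
$$
Then $T(u)=\min(1,\min_j|mu-2j|)$. It maps each of the $m$ intervals $[i/m,(i+1)/m]\subset[0,1]$ affinely onto $[0,1]$. Take the circuit $w_{k+1}=T(w_k)$, with $m$ marks in $(0,1)$. It has size $q\le3dm$ and at least $m^d$ marked values.

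Apply Proposition 3 with $p=2m$, $a_r=1+r/(2m)$ and $M=40m(d+1)$. This is allowed because $2(q+p+M)<86m(d+1)\le n$. Call the data set $D$. In each of the $m$ windows $(a_{2j-1},a_{2j})$, select $m^d$ offsets with distinct unique fits.

*Perturbation.* There are data sets $D'$ arbitrarily close to $D$ such that:

* (a) no model interpolates $d+2$ points;
* (b) the fit is unique at each selected offset.

To see this, first make the targets distinct within $[0,1]$, and then choose generic inputs. Property (a) holds if $\det(1,x_i,y_i)_{i\in I}\ne0$ whenever $|I|=d+2$. Each of these determinants is a nonzero polynomial in the inputs.

If (b) fails at $a$, the polytope of fits has an edge. By (F2), its direction is orthogonal to $d$ vectors $\tilde x_i$, $i\in I$. As $F_a$ is constant on the edge, (F1) shows that the direction is also orthogonal to $\sum_{i\notin I}s_i\omega_a(y_i)\tilde x_i$ for some signs $s_i=\pm1$. These $d+1$ vectors thus have determinant zero. This determinant is again a nonzero polynomial in the inputs: take $0,e_1,\dots,e_{d-1}$ for the inputs indexed by $I$, and choose the others so that the last $d$ coordinates of the sum equal $e_d$. Generic inputs avoid the zeros of these finitely many polynomials.

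*Counting.* The $\tilde x_i$ of $D$ span $\mathbb R^{d+1}$, so $F_a$ is coercive uniformly for data near $D$. As $D'\to D$, the fits at the selected offsets therefore converge to those of $D$. In particular, fits in the same window are eventually distinct.

Let $a<a'$ be selected offsets in different windows, so that $a'-a\ge1/(2m)$. Suppose that they have the same fit $g$ on $D'$. Proposition 2 and (a) give
$$
S_a(g)-S_{a'}(g)\le2(d+1).
$$
Every point contributes a nonnegative amount to the left side. As $D'\to D$, the contribution of the $M$ points near $(0,1)$ tends to
$$
M\left(\frac1{1+a}-\frac1{1+a'}\right)\ge\frac M{18m}>2(d+1).
$$
This is a contradiction for $D'$ close enough to $D$. All $m^{d+1}$ selected offsets then have different unique fits. ∎

In fixed dimension, a positive fraction of all hyperplanes through $d+1$ observations can thus be MAPE optimal. With the offsets of Theorem 2, the translated targets never leave $[1,3]$.

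## 6. NP-hardness and the offset

For a single offset, linear MAPE regression is a linear program [1]. One might hope to check just as efficiently that a conclusion does not depend on the offset. This is impossible unless P = NP. The idea of hiding a hard search problem in a parametric path appears in [8].

**Theorem 3.** *From a 3-CNF formula one can compute in polynomial time a dimension $d$ and a rational data set in $\mathbb R^d\times[0,1]$ such that all fits have $b=0$, all MAE fits have $w_d=0$, and:*
1. *if the formula is unsatisfiable, every fit at every offset has $w_d=0$;*
2. *if it is satisfiable, the fit at some offset in $(1,2)$ is unique and has $w_d=\frac12$.*

*Proof.* Let the formula have $\nu$ variables. The map $T(u)=\operatorname{med}(2u,2-2u,0)$ is the tent map on $[0,1]$ and vanishes elsewhere. Starting from $w_1=t$, the circuit computes the iterates $u_k=T^k(t)\in[0,1]$ for $1\le k\le\nu$.

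Give the $k$-th variable the value $u_k-\frac12$, and its negation the opposite value. Give each clause the maximum value of its literals. Let $v$ be the minimum of $u_1$ and of all clause values. On $[-1,1]$, maxima and minima are the medians $\operatorname{med}(\cdot,\cdot,1)$ and $\operatorname{med}(\cdot,\cdot,-1)$, so a circuit of linear size computes $v$. End it with
$$
w_d=\operatorname{med}(0,1,2^{\nu+1}v),\qquad C=\{\tfrac12\}.
$$
Apply Proposition 3 with offsets $1,2,\infty$, with $M=0$ and $n=2q+7$. All numbers in the construction are rationals of polynomial bit length. At $a=\infty$ we have $w_1\le-1$, hence $u_1=0$ and $w_d=0$.

If $\Gamma_d(t)>0$ for some $t$, setting the $k$-th variable to true when $u_k>\frac12$ satisfies the formula. This proves item 1.

Conversely, take a satisfying assignment. Choose $u_\nu\in\{\frac14,\frac34\}$, and then successively $u_k\in\{u_{k+1}/2,\,1-u_{k+1}/2\}$, each on the side of $\frac12$ that the assignment prescribes. All the $u_k$ and $|u_k-\frac12|$ are positive multiples of $2^{-\nu-1}$. Thus $\Gamma_d(u_1/2)=1$, whereas $\Gamma_d(0)=0$. The smallest $t>0$ with $\Gamma_d(t)=\frac12$ is marked, and Proposition 3 gives item 2. ∎

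The prediction at $e_d$ equals $w_d$. It is therefore NP-hard to decide whether the MAPE prediction at a given input ever exceeds the MAE prediction. Tuning the offset by validation is hard as well. On the single validation point $(e_d,\frac12)$, the best relative error on the original scale is $0\%$ in one case and $100\%$ in the other.

## 7. Translated kernel regression

We now take $d=1$ and the kernel $k(x,x')=e^{-(x-x')^2/2}$, with reproducing kernel Hilbert space $\mathcal H$. Any other bandwidth reduces to this one by rescaling the inputs. A **kernel fit** $g_a=f+b$ minimizes
$$
F_a(f+b)+\frac\lambda2\|f\|^2,\qquad f\in\mathcal H,\ b\in\mathbb R .
$$
This is the estimator of [1] on the translated targets, with regularization parameter $\lambda/(2a)$. With this scaling, $a=\infty$ gives kernel median regression.

**Theorem 4.** *Let $r\ge1$, $\lambda>0$ and $1\le a'<a''<\infty$. There are a data set of $30r+12$ points in $\mathbb R\times[0,1]$, an input $x_*$ and offsets $a_0<\dots<a_{2^r}$ in $[a',a'']$ such that the numbers*
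$$
g_{a_j}(x_*)-g_\infty(x_*),\qquad0\le j\le2^r,
$$
*are nonzero and alternate in sign, for every choice of kernel fits.*

We first build the oscillations in a constrained problem, and then realize that problem with data. As in [6], each step of the construction adds variables at a much smaller scale.

### 7.1. A constrained problem

The functions $k_z=k(z,\cdot)$ and $\dot k_z=\partial_zk(z,\cdot)$ represent $f(z)$ and $f'(z)$. We use the extended total positivity of the Gaussian kernel [10, Chapter 3], in the following form. Let $x_1\le\dots\le x_j$ and $x'_1\le\dots\le x'_j$ be lists in which each value occurs at most twice. Then $\det(k(x_i,x'_l))>0$, where a second occurrence stands for differentiation in the corresponding variable.

Given sites $z_1<\dots<z_p$ and nonempty closed intervals $J_i$, with $J_1=\mathbb R$, consider
$$
\min_{f\in\mathcal H}\ \tfrac12\|f\|^2-\theta f'(z_1)\quad\text{subject to}\quad f(z_i)=0,\ f'(z_i)\in J_i\quad(1\le i\le p).\tag{1}
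$$
Its unique solution is $f_\theta=\sum_i(\alpha_ik_{z_i}+\beta_i\dot k_{z_i})$.

Let $R$ be the Gram matrix of $k_{z_1},\dot k_{z_1},\dots,k_{z_p},\dot k_{z_p}$. The vector $u$ of values and derivatives of $f_\theta$ minimizes $\frac12u^TR^{-1}u-\theta u_2$ over a box, and the coefficient vector is $R^{-1}u$. The coefficients are therefore continuous in $\theta$, in $R$ and in the finite endpoints of the box.

We say that a function $\phi$ *oscillates $m$ times* if, for some level $s$ and some $\theta_0<\dots<\theta_m$ in $[0,1]$, the numbers $\phi(\theta_j)-s$ are nonzero and alternate in sign. This property survives small pointwise perturbations and multiplication by a nonzero constant.

**Lemma 2.** *For every $r\ge0$, there is a problem (1) with $p=3r+1$ sites whose last coefficient $\beta_p(\theta)$ oscillates $2^r$ times.*

*Proof.* For $r=0$ we have $\beta_1=\theta$. Suppose that $\beta_p$ oscillates $m$ times around a level $s$. For large $L$, put
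$$
\epsilon=\langle\dot k_{z_p+L},\dot k_{z_p}\rangle=(1-L^2)e^{-L^2/2}.
$$
Add the sites $z_p+L$, $z_p+L+1$ and $z_p+L+2$. Constrain their six values and derivatives to lie in $\epsilon B$, where
$$
B=\{0\}\times\{s\}\times\{0\}\times[0,\infty)\times\{0\}\times\{0\}.
$$
The Gram matrix $H$ of the six new functions does not depend on $L$. Let $Q=H^{-1}$.

Fix $\theta$ and let $L\to\infty$. Apart from $\epsilon$ itself, all inner products between old and new functions are $o(\epsilon)$. The Gram matrix tends to a block diagonal one, so the old coefficients converge to their previous values. Their contribution to the six new coordinates is $\epsilon\pi$, where $\pi\to\beta_p(\theta)e_2$.

Write the new coefficients as $\epsilon\gamma$. Optimality in the new coordinates reads $H\gamma+\pi\in B$ and $\langle\gamma,v-H\gamma-\pi\rangle\ge0$ for all $v\in B$. Equivalently, $H\gamma$ minimizes $\frac12v^TQv$ over $B-\pi$. In the limit, this minimizer has
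$$
v_2=t:=s-\beta_p(\theta),\qquad v_4=\max(0,-Q_{24}t/Q_{44}),
$$
and its other coordinates are zero. Hence $\gamma_6\to V(t):=Q_{26}t+Q_{46}v_4$.

By total positivity, a minor of $H$ obtained by deleting only rows and columns of even index is positive. Cramer's rule gives $Q_{24}>0$ and $Q_{26}>0$. The Schur complement $Q_{26}-Q_{24}Q_{46}/Q_{44}$ is the $(2,5)$ entry of the inverse of the matrix obtained by deleting the fourth row and column of $H$. Cramer's rule shows that it is negative.

So $V$ has positive slope for $t>0$ and negative slope for $t<0$, and $V(0)=0$. The function $V(s-\beta_p(\theta))$ is then positive at $\theta_0,\dots,\theta_m$. By continuity it vanishes between any two consecutive ones, so it oscillates $2m$ times. For $L$ large enough, so does the new last coefficient $\epsilon\gamma_6$. ∎

### 7.2. Proof of Theorem 4

*A test point.* Take the problem of Lemma 2 and put $m=2^r$. As $x\to\infty$, $f_\theta(x)/\dot k_{z_p}(x)\to\beta_p(\theta)$. Hence $f_\theta(x_*)$ oscillates $m$ times for some $x_*$. The solutions are bounded for $\theta\in[0,1]$. Without changing them, we may thus shrink each $J_i$ with $i\ge2$ to a compact interval $[c_i^-,c_i^+]$.

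*The intercept.* Translate the sites and $x_*$ far to the right, and add the mirror sites $-z_i$. Consider
$$
\min_{f,b}\ \tfrac12\|f\|^2-\theta\big(f'(z_1)+f'(-z_1)\big)\quad\text{subject to}\quad f(\pm z_i)+b=0,\ f'(\pm z_i)\in J_i.\tag{2}
$$
The solution is unique, and the problem is invariant under $(f,b)\mapsto(-f(-\,\cdot),-b)$. Hence $b=0$. As the translation grows, the Gram matrix tends to a block diagonal one, and the coefficients at the right-hand sites tend to those of (1).

For a large translation, the value $\phi(\theta)$ of the solution of (2) at $x_*$ therefore oscillates $m$ times, at points $\theta_0<\dots<\theta_m$. By continuity, the level of this oscillation equals $\phi(\theta_*)$ for some $\theta_*\in[0,1]$.

*The offsets.* Fix distinct $y_1,y_2,y_3\in(\frac12,1]$. By Lemma 1, there are $\xi_1,\xi_2,\xi_3$ such that
$$
\theta(a)=\lambda^{-1}\sum_l\xi_l\,\omega_a(y_l)
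$$
takes the values $0$, $1$ and $\theta_*$ at $a'$, $a''$ and $\infty$. Let $a_j$ be the first point of $[a',a'']$ with $\theta(a_j)=\theta_j$. These offsets increase with $j$.

For $a\in\{a_0,\dots,a_m,\infty\}$ and $P>0$, define
$$
\Phi(f)=\frac\lambda2\|f\|^2-\lambda\theta(a)\sum_{\pm}f'(\pm z_1)+P\omega_a(\tfrac12)\sum_{i\ge2}\sum_{z=\pm z_i}\big(|f'(z)-c_i^-|+|f'(z)-c_i^+|\big).
$$
Each summand of the last term is a constant plus twice the distance from $f'(z)$ to $J_i$. Choose $P$ larger than $\lambda$ times the absolute values of all Lagrange multipliers of (2), at these finitely many offsets. The penalty is then exact: the solution $(f^*,0)$ of (2) is the unique minimizer of $\Phi$ under the constraints $f(\pm z_i)+b=0$ alone.

*The data.* For a small $\delta>0$, attach to each site $z=\pm z_i$:

* three copies of $(z,\frac12)$;
* if $i\ge2$, the two points $(z+\delta P,\frac12+\delta^2Pc_i^-)$ and $(z+\delta P,\frac12+\delta^2Pc_i^+)$;
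* if $i=1$, the three points $(z+\delta\xi_l,y_l)$.

This gives $2(15r+6)$ points, with targets in $[0,1]$.

*The limit.* Fix one of the chosen offsets. Write a model as $g=\frac12+\delta(f+b)$, and put $v_z=(f(z)+b)/\delta$ at each site. Since $|f''|\le\sqrt3\|f\|$, for fixed $\xi$ we have
$$
g(z+\delta\xi)=\tfrac12+\delta^2\big(v_z+\xi f'(z)+O(\delta\|f\|)\big).
$$
Subtract the constant $2\sum_l\omega_a(y_l)(y_l-\frac12)$ from the kernel objective and divide by $\delta^2$. Call the result $\Phi_\delta(f,b)$.

We bound it below by using the triangle inequality on the points of the second kind, and $|y_l-g|\ge y_l-g$ on those of the third kind. At every site, the three copies have total weight $3\omega_a(\frac12)$. The other points have total weight $2\omega_a(\frac12)+O(\delta^2)$, or $\sum_l\omega_a(y_l)<3\omega_a(\frac12)$. Hence, for some $\kappa>0$ and all small $\delta$,
$$
\Phi_\delta(f,b)\ge\Phi(f)+\kappa\sum_z|v_z|-O(\delta)(1+\|f\|).
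$$
At $(f^*,0)$ all the $v_z$ vanish, and $\Phi_\delta(f^*,0)\to\Phi(f^*)$.

For minimizers of $\Phi_\delta$, the norm $\|f\|$ and the $v_z$ are therefore bounded as $\delta\to0$, and so is $b$. Every weak cluster point satisfies $f(\pm z_i)+b=0$. By weak lower semicontinuity it also satisfies $\Phi(f)\le\Phi(f^*)$, so it equals $(f^*,0)$. Consequently
$$
g_a(x_*)=\tfrac12+\delta\big(\phi(\theta(a))+o(1)\big).
$$
For $\delta$ small enough, $g_{a_j}(x_*)-g_\infty(x_*)$ has the sign of $\phi(\theta_j)-\phi(\theta_*)$, and these signs alternate. ∎

## 8. Conclusion

Translating the target brings the MAE of a MAPE model within a factor $1+1/a$ of the optimum. It gives no comparable control of the model once there is a covariate. Slopes can follow arbitrary paths, the number of optimal models attains the largest possible order, and checking that a coefficient is insensitive to the offset is intractable. For the Gaussian kernel, the ordering of the MAPE and MAE predictions observed in [1] can be reversed exponentially often.

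These are worst-case results. The examples of Theorems 2 to 4 use widely separated scales, and the crossings of Theorem 4 have small amplitude. Two questions remain open. The first is the expected number of optimal models along the offset path for samples from a regular distribution. The second is whether Theorem 3 extends to the Gaussian kernel in fixed dimension.
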